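# POWER OF PROJECTION CORRELATION TESTS IN ARBITRARY DIMENSIONS WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax separation rate for testing independence of vectors in $\mathbb R^p$ and $\mathbb R^q$ when dependence is measured by the squared projection correlation or the squared multivariate Blum-Kiefer-Rosenblatt (BKR) correlation, denoted by $R$. Over all distributions whose marginals have no atom heavier than $1/2$, the rate is $n^{-1}+\min(1,\sqrt p/n)\min(1,\sqrt q/n)$, and the usual permutation tests attain it. If $pq\le n^2$, the rate $n^{-1}$ is optimal for each pair of marginals separately. For distance correlation no uniform rate exists. If $pq=o(n^2)$ and both marginals satisfy a no-spike condition, the normally calibrated tests have power $\Phi(nR/\sqrt2-z_\alpha)+o(1)$ under every form of dependence, and they are exactly minimax in the limit. We also find the optimal rate under $\epsilon$-contamination when $\max(p,q)\le(\epsilon+1/n)^{-2}$. The main tool is a variance inequality with constants that depend on neither the dimensions nor the distribution.

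*Key words and phrases:* high dimension; independence test; minimax optimality; permutation test; projection correlation; robustness.

## 1. INTRODUCTION

Expression profiles, asset returns and brain images all raise the question of whether two long vectors of measurements are related. Such data are often heavy-tailed, their dimensions may exceed the sample size, and a credible model for their dependence is seldom available. Given $n\ge 6$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, we wish to test
$$H_0:\ x\text{ and }y\text{ are independent}\quad\text{against}\quad H_1:\ \text{they are not}.\tag{1.1}$$

Omnibus tests for $p=q=1$ go back to Hoeffding (1948) and Blum et al. (1961). Székely et al. (2007) covered arbitrary dimensions with distance covariance, whose definition requires finite first moments. Zhu et al. (2017) and Kim et al. (2020) dispensed with moments by averaging the two univariate coefficients over projections. Let $D_{\boldsymbol\alpha\boldsymbol\beta}$ be the joint distribution function of $(\boldsymbol\alpha^{\rm T}x,\boldsymbol\beta^{\rm T}y)$ minus the product of its marginals. Put $\gamma_p=\pi^{p/2-1}/\Gamma(p/2)$ and
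$$M=M(x,y)=(\gamma_p\gamma_q)^{-1}\int_{\mathcal S^{p-1}}\int_{\mathcal S^{q-1}}\int_{\mathbb R^2}D_{\boldsymbol\alpha\boldsymbol\beta}^2\,dW_{\boldsymbol\alpha\boldsymbol\beta}\,d\boldsymbol\beta\,d\boldsymbol\alpha.\tag{1.2}$$
Taking for $W_{\boldsymbol\alpha\boldsymbol\beta}$ the joint law of the projections gives the squared projection covariance, PC. Taking the product of their marginal laws gives the multivariate BKR coefficient, mBKR. All our results hold for both choices.

Xu and Zhu (2022) showed that the minimax separation rate is $n^{-1}$ when dependence is measured by $M$. The size of $M$, however, depends on the dimension. If $x$ is uniform on a sphere and $y=x$, then $M$ is of order $1/p$. Once $p\ge n$, the condition $nM\to\infty$ therefore excludes even perfect dependence. The natural scale is the squared correlation
$$R=M(x,y)\big/\{M(x,x)M(y,y)\}^{1/2}\in[0,1].\tag{1.3}$$

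What is known on this scale concerns mainly distance correlation, and rests on moments or models. Székely and Rizzo (2013) and Zhu et al. (2020) studied it when the dimensions grow faster than $n$. Gao et al. (2021) proved consistency under eighth moments and a signal condition stronger than divergence of $n$ times the squared correlation. Han and Shen (2021), the closest work to ours, obtained an exact power formula and a lower bound of matching rate for jointly Gaussian vectors with bounded spectrum. Ramdas et al. (2016) gave lower bounds for linear dependence. Zhang and Zhu (2024) changed the weight in projection correlation to obtain a cheaper statistic with a normal null limit. We know of no result that gives the power of the original projection tests in growing dimensions without such assumptions.

In this paper we place no condition on the dependence structure and none on moments. Let $\mathcal P$ be the class of laws of $(x,y)$ for which neither marginal has an atom of mass above $1/2$. Some restriction on atoms is needed: if $x=y$ is the indicator of a very rare event, then $R=1$ but nothing can be detected. We show that the minimax separation rate over $\mathcal P$ is
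$$R_n^*=\frac1n+\min\Big(1,\frac{\sqrt p}{n}\Big)\min\Big(1,\frac{\sqrt q}{n}\Big),\tag{1.4}$$
and that the permutation tests attain it. When $pq\le n^2$, they are rate optimal for every pair of marginals, even among tests that know the marginals. Under a no-spike condition on both marginals and $pq=o(n^2)$, we obtain the exact limiting power against all alternatives and the exact minimax constant. Finally, we find the cost of contamination when the dimensions are at most $(\epsilon+1/n)^{-2}$. All proofs are in the Supplementary Material below.

## 2. SOME PRELIMINARIES

### 2.1 An Effective Dimension

Suppose that $x$ has no atom heavier than $2/3$. The function
$$(o,h)\mapsto E\{(h^2+\|x-o\|^2)^{1/2}-\|x\|\}-h/\sqrt2$$
on $\mathbb R^p\times\mathbb R$ is convex and coercive. At $h\le0$ its right derivative in $h$ is at most $\mathrm{pr}(x=o)-1/\sqrt2<0$. It is strictly convex for $h>0$, so it has a unique minimizer, with $h>0$. This is a geometric quantile, in the sense of Chaudhuri (1996), of the law of $(x,0)$.

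Neither $M$ nor its estimate changes under translation or rescaling, so we take $o=0$ and $h=1$. Define
$$V=(\theta,\omega)=\frac{\sqrt2\,(x,1)}{(1+\|x\|^2)^{1/2}},\qquad e=\omega-1,\qquad U=(\theta,e).$$
The first-order conditions say that $EU=0$. Since $\|V\|^2=2$, it follows that $E\|U\|^2=1$. Let $s_x$ and $\lambda_x$ be the Frobenius and operator norms of $E(UU^{\rm T})$. Then
$$(p+1)^{-1/2}\le s_x\le1,\qquad s_x^2\le\lambda_x\le s_x.\tag{2.1}$$
We regard $s_x^{-2}$ as an effective dimension that needs no moments. Define $s_y$ and $\lambda_y$ in the same way, and put $\sigma=s_xs_y$.

### 2.2 The Permutation Procedure

Let $\widehat M$ be the unbiased U-statistic for $M$ used by Xu and Zhu (2022); it is written out in (S.2). Let $q_{\alpha,n}$ be the $(1-\alpha)$-quantile of $n\widehat M$ over all permutations of $y_1,\dots,y_n$. The permutation test
$$\Psi_\alpha=I(n\widehat M>q_{\alpha,n})$$
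has level $\alpha$ for every $n$.

**Theorem 1.** *Suppose that neither marginal has an atom heavier than $2/3$, and put $\tau=\min(\sigma+\sqrt M,\ s_x,\ s_y)$. There are universal constants $c,C>0$ such that*

1. $c\,s_x^2\le M(x,x)\le C s_x^2$;
2. $\mathrm{var}(\widehat M)\le C(\tau M/n+\tau^2/n^2)$;
3. $E\max(q_{\alpha,n},0)\le C\sigma/\sqrt\alpha$.

The first assertion shows that $M(x,x)$ is small only when the data resemble the nearly orthogonal configuration of Hall et al. (2005). The second is the central inequality. Dependence can make the variance of $\widehat M$ far larger than its null value, but only by also making $M$ large. This is not a formal consequence of boundedness. Given the point at which an angle is measured, the statistic sees only odd functions of a direction, whereas its variance involves even ones.

## 3. MINIMAX OPTIMALITY

### 3.1 The Separation Rates

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A *coupling* of two marginals is any joint law with those marginals.

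**Theorem 2.** *There is $c>0$, depending only on $\alpha$ and $\beta$, such that the following hold for all $n,p,q$ and every level-$\alpha$ test.*

1. *Take any two marginals with no atom heavier than $1/2$ and with $n\sigma\ge1/2$. Some coupling with $R\ge c/n$ has type-II error above $\beta$. This remains true if the level is required only at the product of these marginals.*
2. *Some law in $\mathcal P$ with $R\ge cR_n^*$ has type-II error above $\beta$.*
3. *For every $r<1$, the infimum of the power over compactly supported laws in $\mathcal P$ with squared distance correlation at least $r$ is at most $\alpha$.*

**Theorem 3.** *There is $C$, depending only on $\alpha$ and $\beta$, such that for all $n,p,q$ the test $\Psi_\alpha$ has type-II error at most $\beta$ at every law in $\mathcal P$ with*
$$R\ge C\min\Big\{\frac1n+\frac1{n^2\sigma},\ \frac1{n\max(s_x,s_y)}\Big\}.\tag{3.1}$$
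*In particular, after enlarging $C$, this holds whenever $R\ge CR_n^*$.*

For $p\ge q$, the minimax rate thus has four regimes.

| Dimensions | Rate |
|---|---|
| $pq\le n^2$ | $1/n$ |
| $p\le n^2\le pq$ | $\sqrt{pq}/n^2$ |
| $q\le n^2\le p$ | $\sqrt q/n$ |
| $n^2\le q$ | $1$ |

If one dimension is bounded, the rate is $n^{-1}$ however large the other is. If $pq\le n^2$, then (2.1) gives $n\sigma\ge1/2$ for all marginals, so $n^{-1}$ is optimal for each pair of them. The third assertion of Theorem 2 separates the two projection correlations from distance correlation, for which even a value close to one guarantees no power.

### 3.2 The Exact Power

Now let the marginals vary with $n$, with no atom heavier than $1/2$, and assume
$$\lambda_x/s_x\to0,\qquad\lambda_y/s_y\to0,\qquad n\sigma\to\infty.\tag{3.2}$$
The last condition holds whenever $pq=o(n^2)$. The first, which we call the no-spike condition, holds whenever $\lambda_x=o(p^{-1/2})$, for example for $N(0,I_p)$ with $p\to\infty$. For centered data of constant length, it says that the operator norm of the covariance matrix is negligible relative to its Frobenius norm. It does require $\|x\|$ to concentrate.

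Put $\widehat\sigma=\{\widehat M(x,x)_+\widehat M(y,y)_+\}^{1/2}$ and $\widehat R=\widehat M/\widehat\sigma$, with $\widehat R=0$ if $\widehat\sigma=0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.** *Assume (3.2), and fix $\alpha\in(0,1)$.*

1. *Uniformly over all couplings,*
$$\mathrm{pr}(n\widehat R>\sqrt2\,z_\alpha)=\Phi(nR/\sqrt2-z_\alpha)+o(1).$$
2. *Fix $c>0$, and take any sequence of tests with asymptotic level at most $\alpha$ at the product of the marginals. Its minimum power over the couplings with $R\ge c/n$ is at most $\Phi(c/\sqrt2-z_\alpha)+o(1)$.*

The normally calibrated test is therefore exactly minimax in the limit, at every level and every power. Xu and Zhu (2022) asked for the constant that separates testable from non-testable alternatives. Under (3.2), on the scale of $R$, the boundary is $\sqrt2(z_\alpha+z_\beta)/n$. The power formula has the form found by Han and Shen (2021) for distance correlation with Gaussian data. Here the conditions involve only the marginals, and the dependence is arbitrary.

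## 4. ROBUSTNESS STUDY

Suppose that the sample comes from
$$Q=(1-\epsilon)P+\epsilon H,\qquad P\in\mathcal P,\tag{4.1}$$
where $\epsilon\le1/3$ is known and $H$ is arbitrary under both hypotheses. The hypotheses and $R$ refer to $P$. Put $\bar\epsilon=\epsilon+1/n$.

**Theorem 5.** *Assume $\max(p,q)\le\bar\epsilon^{-2}$. There are constants $K,C,c>0$, depending only on $\alpha$ and $\beta$, with the following properties.*

1. *The test $I\{\widehat M>K(\widehat\sigma/n+\bar\epsilon^2)\}$ has type-I error at most $\alpha$ for all $H$. Its type-II error is at most $\beta$ for all $H$ whenever*
$$R\ge C\,(n^{-1}+\sqrt{pq}\,\bar\epsilon^2).\tag{4.2}$$
*Under (4.2), the type-II error of $\Psi_\alpha$ is also at most $\beta$.*
2. *No test has both error guarantees with $c$ in place of $C$.*

The test $\Psi_\alpha$ itself is guaranteed its level only when $Q$ is a product. Raising a critical value to absorb outliers was proposed for kernel tests by Schrab and Kim (2024). Xu and Zhu (2022) considered $\epsilon$ of order $n^{-1/2}$. In model (4.1), within the stated range of dimensions, this amount of contamination changes the optimal rate from $1/n$ to $\sqrt{pq}/n$.

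## 5. DISCUSSION

Removing moment conditions from the definition of a dependence measure does not by itself remove them from its power analysis. For the two projection correlations, Theorems 2 and 3 show that they can be removed in every dimension.

The results have three limitations. The constants in the finite-sample bounds are not explicit. Theorem 4 concerns normal critical values and needs the no-spike condition on both sides. The optimal rate under contamination remains open when one dimension exceeds $\bar\epsilon^{-2}$ and the other does not.

## SUPPLEMENTARY MATERIAL

### S1. Notation and Tools

Constants $c,C$ are universal unless stated otherwise. Primes denote independent copies, and tensor products carry the Hilbert norm. For a kernel, $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$ are the Hilbert-Schmidt and operator norms of its integral operator. We write $P_0$ for the product of the marginals.

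For a point $z$, called the *anchor*, let $\phi_z(x)$ be the function $\boldsymbol\alpha\mapsto I(\boldsymbol\alpha^{\rm T}x\le\boldsymbol\alpha^{\rm T}z)$ in $L^2(\gamma_p^{-1}d\boldsymbol\alpha)$. Let $u_z(x)=(x-z)/\|x-z\|$, with $u_z(z)=0$. The angle formula of Escanciano (2006) reads
$$k_z(x,x'):=\langle\phi_z(x),\phi_z(x')\rangle=\arcsin\langle u_z(x),u_z(x')\rangle+\tfrac\pi2\{1+I(x=z)\}\{1+I(x'=z)\}.\tag{S.1}$$
Define $\psi_{\tilde z}(y)$ likewise. Let $\bar\phi_z$ and $\bar\psi_{\tilde z}$ be the centered versions, with kernels $A_z$ and $B_{\tilde z}$. For $w=(z,\tilde z)$ put
$$\xi_w=\bar\phi_z(x)\otimes\bar\psi_{\tilde z}(y),\qquad\Delta_w=E\xi_w .$$
Then $M=E_w\|\Delta_w\|^2$, where $w$ has the law of $(x_5,y_5)$ for PC and of $(x_5,y_6)$ for mBKR. With these anchors, $\widehat M$ is the average over distinct indices of
$$m=\langle\Xi_w(1,2),\Xi_w(3,4)\rangle,\quad \Xi_w(i,j)=\tfrac12\{\phi_z(x_i)-\phi_z(x_j)\}\otimes\{\psi_{\tilde z}(y_i)-\psi_{\tilde z}(y_j)\}.\tag{S.2}$$

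All odd Taylor coefficients of $\arcsin$ are positive. By (S.1), for odd $j$,
$$u_z(x)^{\otimes j}\text{ is the image of }\phi_z(x)\text{ under a linear map of norm at most }C_j.\tag{S.3}$$

For a random vector $\xi$ in a Hilbert space, put
$$[\xi]=\|E\,\xi\otimes\xi\|^{1/2}=(E\langle\xi,\xi'\rangle^2)^{1/4}.$$
This is the Schatten 4-norm of the operator $f\mapsto E(f\xi)$. Hence it is a norm, it does not increase under contractions or centering, and $[\xi]^2\le E\|\xi\|^2$. We use three further facts, which follow from the definition and the Cauchy-Schwarz inequality.

* **(N1)** If $\|\eta\|\le g$, then $[\eta\otimes\xi]\le[g\xi]$. If $\xi$ and $\eta$ are independent, then $[\eta\otimes\xi]=[\eta][\xi]$.
* **(N2)** Both $\|E\,\xi\otimes\eta\|$ and $(E\langle\xi,\eta'\rangle^2)^{1/2}$ are at most $[\xi][\eta]$.
* **(N3)** For fixed $\nu$, $E\langle\xi,\nu\rangle^2\le[\xi]^2\|\nu\|^2$.

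We also use the following form of Taylor's formula.

* **(T)** Let $\zeta$ be a centered vector of bounded dimension with $E\|\zeta\|^2\le C\lambda$. Suppose that a bounded variable $X$ equals $g(\zeta)$ when $\zeta$ lies in a fixed neighborhood of zero, where $g$ has bounded derivatives up to order two. Then $EX=g(0)+O(\lambda)$.

Indeed, $|X-g(0)-\nabla g(0)^{\rm T}\zeta|\le C\|\zeta\|^2$ everywhere.

### S2. Three Lemmas

Write an anchor as $z=r\hat z$, with $r\ge0$ and $\|\hat z\|=1$. Put
$$t=\langle\theta,\hat z\rangle,\quad v=(e,t),\quad\eta=\|v\|+\sqrt\lambda,\quad\rho=\langle\theta,\theta'\rangle,$$
$$\kappa_r(\rho)=\arcsin\frac{\rho+r^2}{1+r^2}-\arcsin\frac{r^2}{1+r^2},$$
where the argument of $\arcsin$ is truncated to $[-1,1]$. Subscripts $x$ and $y$ indicate the side when needed. The functions $\kappa_r(\rho)/\rho$, $r\ge0$, are uniformly bounded and equicontinuous on $[-2,2]$. This is because the $\kappa_r$ are uniformly Hölder continuous and have uniformly bounded second derivatives near zero.

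**Lemma 1.** *There is $\varepsilon_0>0$ such that, for every anchor and $\|v\|,\|v'\|\le\varepsilon\le\varepsilon_0$,*
$$|A_z(x,x')-\kappa_r(\rho)|\le C\sqrt\varepsilon\,|\rho|+C\eta\eta'.\tag{S.4}$$
*Moreover, for every anchor and every random vector $\xi$,*
$$[\bar\phi_z\otimes\xi]+[\eta\xi]\le C([U\otimes\xi]+\sqrt\lambda\,[\xi]).\tag{S.5}$$

*Proof.* We have $\omega(x-z)=\theta-\omega r\hat z$. The inner product and squared length of such vectors are
$$J=\rho-r(\omega t'+\omega't)+r^2\omega\omega',\qquad D=2-\omega^2-2r\omega t+r^2\omega^2 .$$
In $DD'-J^2$ the terms in $r^4$ and $r^3$ cancel. Thus $J$, $D$ and $DD'-J^2$, each divided by $1+r^2$, are polynomials in $(\rho,v,v')$ with coefficients bounded in $r$. At the origin the last two are at least one. It follows that
$$k_z=\pi-\arg\{J+i(DD'-J^2)^{1/2}\}=:G(\rho,v,v')$$
has derivatives up to order two bounded uniformly in $r$ on a fixed box $|\rho|,\|v\|,\|v'\|\le\varepsilon_0$.

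The vector $(\rho,v')$ is centered given $x$, with second moment at most $C\lambda$. Two applications of (T) give $E_{x'}k_z=G(0,v,0)+O(\lambda)$ for $\|v\|\le\varepsilon_0$, and $Ek_z=G(0,0,0)+O(\lambda)$. Therefore
$$A_z=k_z-G(0,v,v')+O(\|v\|\|v'\|+\lambda).$$
If $|\rho|\le\varepsilon_0$, the bound on mixed derivatives gives $k_z-G(0,v,v')=\kappa_r(\rho)+O(\varepsilon|\rho|)$. If $|\rho|>\varepsilon_0$, use
$$J/\sqrt{DD'}=(\rho+r^2)/(1+r^2)+O(\varepsilon)$$
and the Hölder continuity of $\arcsin$. The error is then $O(\sqrt\varepsilon)=O(\sqrt\varepsilon|\rho|)$. This proves (S.4).

For (S.5), split $\bar\phi_z$ according to whether $\|v\|\le\varepsilon_0$. The first piece has kernel at most $C(|\rho|+\eta\eta')$ in absolute value, and the second has length at most $C\eta$. Hence $[\bar\phi_z\otimes\xi]\le C([\theta\otimes\xi]+[\eta\xi])$. Finally, $\eta\le|e|+|t|+\sqrt\lambda$, and $\theta,e,t$ are images of $U$ under contractions. ∎

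Put $N=[U_x\otimes U_y]^2$. By (S.5) and (N1), for all anchors,
$$[\bar\phi_z]^2\le Cs_x,\qquad[\xi_w]^2\le C\min(N+\sigma,\,s_x,\,s_y),\qquad N\le C\min(s_x,s_y).\tag{S.6}$$

**Lemma 2.** *Let $A=E_zA_z$, where $z$ has the law of $x$. Then $a:=\|A\|_2\ge c\,s_x$.*

*Proof.* Let $(\theta_z,\omega_z)$ be the value of $V$ at $z$, and define
$$W(x)=(S(x),L(x))=E_z\big(u_z(x),\,-\langle u_z(x),\theta_z\rangle\big).$$
By (S.3), $[W-EW]^2\le Ca$. For $x\ne z$,
$$u_z(x)=\frac{\omega_z\theta-\omega\theta_z}{\sqrt{D_z}},\qquad D_z=2\omega_z^2+2\omega^2-2\omega^2\omega_z^2-2\omega\omega_z\langle\theta,\theta_z\rangle\le4.$$
When $\omega_z=1$ and $\langle\theta,\theta_z\rangle=0$, we have $D_z=2$, whatever $x$ is. For a unit vector $\nu$, apply (T) in $z$ to $(\omega_z-1,\langle\theta,\theta_z\rangle,\langle\nu,\theta_z\rangle)$. This gives $\|W(x)-V(x)/\sqrt2\|\le C\lambda$ for every $x$. Hence
$$\sqrt s=[U]\le C\sqrt a+C\lambda\le C\sqrt a+C\sqrt{\lambda s}.$$
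This proves the lemma when $\lambda$ is below a universal constant. Since $s\le1$, it remains to show that $a\to0$ implies $\lambda\to0$ along any sequence of laws and dimensions.

*Directions.* Let $F$ be the distribution function of $\nu^{\rm T}x$. The vector $u_z(x)$ is antisymmetric in $(x,z)$, so $ES=0$ and
$$E\,|\nu^{\rm T}u_z(x)|\,|F(\nu^{\rm T}x)-F(\nu^{\rm T}z)|=2E\{\nu^{\rm T}S(x)F(\nu^{\rm T}x)\}\le C\sqrt a .$$
The event that $\nu^{\rm T}x\ne\nu^{\rm T}z$ and $|F(\nu^{\rm T}x)-F(\nu^{\rm T}z)|\le\delta$ has probability at most $2\delta$. Thus $E|\nu^{\rm T}u_z(x)|\le Ca^{1/4}$. Since $E\theta_z=0$ and $E\omega_z=1$,
$$\theta=E_z(\omega_z\theta-\omega\theta_z)=E_z\{\sqrt{D_z}\,u_z(x)\}.$$
It follows that $\|E\theta\theta^{\rm T}\|_{\rm op}\to0$. In particular, $\langle\theta,\theta_z\rangle\to0$ in probability.

*Lengths.* For $z\ne0$ put
$$\ell(\|x\|,\|z\|)=\|\theta_z\|\,\|z\|\,(\|x\|^2+\|z\|^2)^{-1/2},$$
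and set $\ell=0$ at $z=0$. The difference between $-\langle u_z(x),\theta_z\rangle$ and $\ell$ is bounded. It is $O(\delta)$ if $\|z\|\le\delta$, and also if $\|z\|>\delta$ and $\|x\|\le\delta^2$. In the remaining case it is at most $C_\delta|\langle\theta,\theta_z\rangle|$. So it tends to zero in mean.

Now $\mathrm{var}(L)\le Ca\to0$, and $\ell$ decreases in its first argument. Therefore
$$E\,\big|\ell(\|x_1\|,\|x_3\|)-\ell(\|x_2\|,\|x_3\|)\big|\to0.\tag{S.7}$$
The variable $e$ is bounded and centered, and it is a strictly decreasing function of $\|x\|$ that vanishes at one. Suppose that $Ee^2\not\to0$. Then along a subsequence, for some $\delta>0$, both $\{\|x\|\le1-\delta\}$ and $\{\|x\|\ge1+\delta\}$ have probability at least $\delta$. The event
$$\|x_1\|\le1-\delta,\qquad1+\delta\le\|x_3\|\le\|x_2\|$$
has probability at least $\delta^3/2$. On it, the difference in (S.7) is at least $\{1+(1-\delta)^2\}^{-1/2}-2^{-1/2}>0$, a contradiction. Thus $\lambda\le\|E\theta\theta^{\rm T}\|_{\rm op}+Ee^2\to0$. ∎

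The next lemma recovers even functions from odd ones. Consider the maps
$$f(V)=\omega^3-3\omega+2=e\cdot e\cdot(e+3),\qquad F_j(V)=\begin{cases}\theta^{\otimes j},&j\ge3\text{ odd},\\ \omega\,\theta^{\otimes j},&j\ge2\text{ even}.\end{cases}$$
Each is a constant plus an odd polynomial in $V$. Each is also a tensor product of affine functions of $U$, at least two of which are linear.

**Lemma 3.** *Put $\delta^2=\lambda_xs_y+s_x\lambda_y+N^2$. There is $s_0>0$ such that, if $s_x,s_y\le s_0$ and $F,G$ are any of the maps above, then*
$$\|\mathrm{cov}\{F(V_x),G(V_y)\}\|\le C_{F,G}\{\sqrt M+\delta(\sqrt N+\sqrt\sigma+\delta)\},\tag{S.8}$$
*where $C_{F,G}$ depends only on the degrees. For all values of $s_x$ and $s_y$,*
$$N\le C(\sigma+\sqrt M).\tag{S.9}$$

*Proof.* Condition $w$ on the event that $|e(z)|\le2\sqrt{\lambda_x}$ and $|e(\tilde z)|\le2\sqrt{\lambda_y}$. This event has probability at least $1/2$, and on it $r=1+O(\sqrt{\lambda_x})$. Writing $u=u_z(x)$, define
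$$V_z=\sqrt2\,\big(u-\langle u,\hat z\rangle\hat z,\ -\langle u,\hat z\rangle\big),\qquad U_z=V_z-(0,1).$$
Thus $V_z$ is a linear function of $u$. For $x\ne z$ it equals $\sqrt{2/D}\,(\theta-t\hat z,\ r\omega-t)$, and $D=2+O(|r-1|+|t|)$. Hence
$$\|U_z-U_x\|\le C\zeta_x,\qquad\zeta_x=|t_x|+\sqrt{\lambda_x}.$$
This bound is trivial when $\zeta_x$ is not small. Define $V_{\tilde z}$ and $\zeta_y$ likewise.

Let $(x,y)$ be independent of $w$ and have either its true law or $P_0$. On the conditioning event, $|t_x|\le2|\langle\theta_x,\theta_z\rangle|$. So $E_w\zeta_x^2\le C\lambda_x$ for every $x$, and (N2) gives $E\,t_x^2t_y^2\le C(N+\sigma)^2$. With (2.1), we obtain
$$[\zeta_xU_y]+[\zeta_yU_x]+[\zeta_x\zeta_y]\le C\delta.\tag{S.10}$$

For fixed $w$, (S.3) gives $\|\mathrm{cov}\{F(V_z),G(V_{\tilde z})\}\|\le C_{F,G}\|\Delta_w\|$. Average over $w$. The mean of $F(V_z)\otimes G(V_{\tilde z})$ under the true law and its mean under $P_0$ then differ by at most $C_{F,G}\sqrt M$.

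It remains to replace $V_z,V_{\tilde z}$ by $V_x,V_y$ in both means. Substitute $U_z=U_x+(U_z-U_x)$, do the same for $y$, and expand. Call a factor *small* if it is linear in $U_x$, $U_y$ or one of the two differences. Every error term contains a difference and at least two small factors on each side. Group its factors as follows.

* The first group is a difference together with a small factor from the other side. By (S.10), its norm $[\cdot]$ is at most $C\delta$.
* The second group is everything else. It contains a small factor from each side, and its other factors are bounded. By (N1), its norm is at most $C_{F,G}(\sqrt N+\sqrt\sigma+\delta)$.

Now (N2) proves (S.8).

If $\max(s_x,s_y)>s_0$, then (S.9) follows from (S.6). Otherwise, note that $\omega\ge0$, $1\le\sqrt\omega+|e|$ and $e^2\le f/2$. For any $\xi$,
$$[U\otimes\xi]\le[\sqrt\omega\,\theta\otimes\xi]+C[\sqrt f\,\xi].\tag{S.11}$$
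Apply this on both sides. It gives
$$N\le C\max_{F,G\in\{F_2,f\}}\|E\,F(V_x)\otimes G(V_y)\|.$$
Since $\|EF_2\|\le Cs$ and $Ef\le C\lambda$, the bound (S.8) and $\delta\le\sqrt{2\sigma}+N$ yield
$$N\le C(\sigma+\sqrt M+\sqrt{\sigma N}+N^{3/2}).$$
By (S.6), $N\le Cs_0$. For small $s_0$ the last two terms can be absorbed, which proves (S.9). ∎

### S3. Proof of Theorem 1

*Assertion 1.* By (N2) and (S.6), $M(x,x)\le Cs_x^2$. For mBKR, $M(x,x)=\|A\|_2^2$. For PC, $M(x,x)=E_z\|A_z\|_2^2\ge\|A\|_2^2$. Now apply Lemma 2.

*Assertion 2.* Expand $\Xi_w$ into four centered products. By (S.6), (S.9) and (N1), $[\Xi_w]^2\le C\tau$ for every $w$. Hence $Em^2\le C\tau^2$. Integrating out either pair $(1,2)$ or $(3,4)$ in $m$ leaves $\langle\Xi_w,\Delta_w\rangle$, and by (N3),
$$E\langle\Xi_w,\Delta_w\rangle^2\le C\tau M.\tag{S.12}$$
Every first-order Hoeffding projection integrates out one of these pairs. The components of higher order contribute at most $CEm^2/n^2$ to the variance. This proves the assertion. Applied to $(x,x)$, it gives
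$$\mathrm{var}\{\widehat M(x,x)\}/M(x,x)^2\le C\{(ns_x)^{-1}+(ns_x)^{-2}\}.\tag{S.13}$$

*Assertion 3.* Work in $L^2$ of the uniform law on 6-tuples of distinct indices. The statistic after a permutation $\varpi$ is $\langle X,\varpi Y\rangle/4$, where
$$X=\langle\phi_z(x_{i_1})-\phi_z(x_{i_2}),\,\phi_z(x_{i_3})-\phi_z(x_{i_4})\rangle,\qquad z=x_{i_5},$$
and $Y$ is its analogue for $y$. The function $X$ is antisymmetric in $(i_1,i_2)$ and in $(i_3,i_4)$. It is therefore orthogonal to all functions of a single index.

We use standard facts on representations of the symmetric group (Diaconis, 1988). By Young's rule, only partitions with first part at least $n-6$ occur in this space. The partitions $(n)$ and $(n-1,1)$ have multiplicities one and six, and their components are spanned by the functions of a single index. For large $n$, the hook length formula shows that all remaining partitions $\mu$ have dimension $d_\mu\ge cn^2$. Schur orthogonality gives
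$$E_\varpi\langle X,\varpi Y\rangle^2\le\sum_\mu\|X_\mu\|^2\|Y_\mu\|^2/d_\mu\le C\|X\|^2\|Y\|^2/n^2 .$$
For bounded $n$ the final bound follows from the Cauchy-Schwarz inequality. Thus $q_{\alpha,n}\le C\|X\|\|Y\|/\sqrt\alpha$. By (S.6), $E\|X\|^2\le Cs_x^2$ and $E\|Y\|^2\le Cs_y^2$, which completes the proof. ∎

### S4. Proofs of Theorems 2 and 3

**Proof of Theorem 3.** We follow the two-moment method of Kim et al. (2022). Since $\sigma\le\tau$, Theorem 1 and the inequalities of Chebyshev and Markov give
$$\mathrm{pr}(\Psi_\alpha=0)\le\mathrm{pr}(\widehat M\le M/2)+\mathrm{pr}(q_{\alpha,n}\ge nM/2)\le\frac{C\tau}{\sqrt\alpha\,nM}+\frac{C\tau^2}{(nM)^2}.$$
This is at most $\beta$ if $M$ exceeds a large multiple of either $\sigma/n+1/n^2$ or $\min(s_x,s_y)/n$. Because $M\asymp R\sigma$, condition (3.1) suffices.

By (2.1), the minimum in (3.1) is at most
$$2\min\{n^{-1}+\sqrt{pq}/n^2,\ \sqrt{\min(p,q)}/n\}.$$
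This is at most $2R_n^*$ unless both $p$ and $q$ exceed $n^2$. In that case $R_n^*>1$ and there is nothing to prove. ∎

**A prior on couplings.** We use the chi-square mixture method (Ingster and Suslina, 2003). Under $P_0$, let $\xi=(\xi_w)_w$, viewed as an element of $L^2$ over $w\sim P_0$. Its kernel is $K=AB$, where $B=E_{\tilde z}B_{\tilde z}$. By Lemma 2 and (S.6), $\bar\sigma:=\|K\|_2\asymp\sigma$.

Let $g$ be a centered Gaussian field on $\mathbb R^p\times\mathbb R^q$ with covariance $K$. Let $\Pi$ be the orthogonal projection in $L^2(P_0)$ onto functions whose conditional means given $x$ and given $y$ vanish. For $\gamma L\le1/8$, put
$$g_L=L\sin(g/L),\qquad\Theta=\gamma\,\Pi g_L,\qquad dP_\Theta=(1+\Theta)\,dP_0.$$
Then $|\Theta|\le4\gamma L\le1/2$, and $P_\Theta$ is a coupling. Its anchors have density within $1\pm4\gamma L$ with respect to $P_0$. Hence
$$|M(P_\Theta)-\gamma^2Y|\le4\gamma L\cdot\gamma^2Y,\qquad Y=\|E_0(g_L\xi)\|^2.\tag{S.14}$$

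The Gaussian inequality of Pisier (1986, Theorem 2.2) states that
$$E\varphi\{f(Z)-Ef(Z)\}\le E\varphi\{\tfrac\pi2f'(Z)\tilde Z\}$$
for convex $\varphi$, smooth vector-valued $f$, a centered Gaussian vector $Z$ and an independent copy $\tilde Z$. Inside a convex function, it lets us replace $g_L$ by $(\pi/2)\chi\tilde g$, where $\chi=\cos(g/L)$.

Apply it twice to $O=E_0(\Theta\Theta')$. Given $g$ and $g'$, the quantity $E_0\{\Pi(\chi\tilde g)\,\Pi(\chi'\tilde g')\}$ is a bilinear form in independent standard Gaussian sequences. Its Hilbert-Schmidt norm is at most $[\chi\xi][\chi'\xi]\le\bar\sigma$, and its operator norm is at most $\|K\|_{\rm op}$. The moment generating function of such a form gives
$$Ee^{uO}\le\exp(7u^2\gamma^4\bar\sigma^2)\qquad\text{if }|u|\gamma^2\|K\|_{\rm op}\le1/5.\tag{S.15}$$

**Proof of Theorem 2.** *Assertion 1.* Take $L=1$ and $\gamma^2=b/(n\bar\sigma)$, with $b$ small. Since $n\sigma\ge1/2$, we have $\gamma\le1/8$. For two points labelled 1 and 2,
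$$E(\sin g_1\sin g_2)=e^{-(K_{11}+K_{22})/2}\sinh K_{12}.$$
The kernel $K$ is bounded, so $EY\ge c\bar\sigma^2$. Given $g$, the vector $E_0(\chi\tilde g\,\xi)$ is Gaussian with total variance at most $\bar\sigma^2$. Pisier's inequality therefore gives $EY^2\le C\bar\sigma^4$. By the Paley-Zygmund inequality, the event $\{Y\ge c\bar\sigma^2\}$ has probability at least $c$. On it, $R\ge cb/n$ by (S.14).

Condition the prior on this event. The chi-square divergence of the resulting mixture from $P_0^n$ is the conditional mean of $(1+O)^n-1$. Using $Ee^{nO}\ge1$ and (S.15), it is at most
$$C\{E(e^{nO}-1)^2\}^{1/2}\le C(e^{28b^2}-1)^{1/2}.$$
For small $b$, the average power of any level-$\alpha$ test is then below $1-\beta$.

*Assertion 2.* Symmetric two-point marginals have $\sigma=1$, so the first assertion gives the term $1/n$. For the other term, let $P_0$ be the product of the uniform laws on the two unit spheres. For $\epsilon\le1/2$, let
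$$P=(1-\epsilon)P_0+\epsilon\,\delta_{(0,0)}.\tag{S.16}$$
Then
$$\Delta_w=\epsilon(1-\epsilon)\{\phi_z(0)-E_0\phi_z\}\otimes\{\psi_{\tilde z}(0)-E_0\psi_{\tilde z}\}.$$
For $z$ on the sphere, $\|E_0u_z\|=E_0\|x-z\|/2\le1/\sqrt2$. By (S.1), the first factor in braces has length at least $1-1/\sqrt2$, and the same holds for the second. Thus $M\ge c\epsilon^2$.

By symmetry $o=0$, $E(e\theta)=0$ and $E\theta\theta^{\rm T}\preceq2I_p/p$. The centered variable $e$ is constant outside an event of probability $\epsilon$, so $Ee^2\le C\epsilon$. Hence $s_x\le C(p^{-1/2}+\epsilon)$, and
$$R\ge c\min(1,\epsilon\sqrt p)\min(1,\epsilon\sqrt q).\tag{S.17}$$
With $\epsilon=b/n$, the total variation distance between $P^n$ and $P_0^n$ is at most $b$. Take $b$ small.

*Assertion 3.* In (S.16), move the atom to $(L\nu,L\tilde\nu)$, where $\nu,\tilde\nu$ are unit vectors, and let $L\to\infty$. After division by $L$, the pair converges boundedly to two copies of the same Bernoulli variable. Its distance correlation therefore tends to one. The power is at most $\alpha+n\epsilon$, and $\epsilon$ is arbitrary. ∎

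### S5. Proof of Theorem 4

**Assertion 1.** By passing to subsequences, we may fix one coupling for each $n$, with $nR$ either bounded or divergent. By (S.13), $\widehat\sigma^2/\{M(x,x)M(y,y)\}\to1$ in probability. If $nR\to\infty$, then $\tau=o(nM)$, because $n\sigma\to\infty$. Theorem 1 gives $\widehat M/M\to1$ in probability, and the claim follows.

Suppose that $nR$ is bounded. Then $M=O(\sigma/n)=o(\sigma^2)$. Also $s\le\lambda/s\to0$ on both sides. By Lemma 3, $N=O(\sigma)$ and $\delta^2=o(\sigma)$, so the right side of (S.8) is $o(\sigma)$.

*Step 1: even moments factorize.* From (S.8), (S.11) and $Ef\le C\lambda$,
$$[e_xU_y]^2+[e_yU_x]^2=o(\sigma).$$
The difference $F_j-\theta^{\otimes j}$ is zero or $e\,\theta^{\otimes j}$. By (N2), we may therefore remove the factors $\omega$ from (S.8). For fixed $i,j\ge2$ this gives
$$\|\mathrm{cov}(\theta_x^{\otimes i},\theta_y^{\otimes j})\|=o(\sigma).$$
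Since $\|E\theta^{\otimes i}\|\le C_is$, it follows that
$$E\rho_x^i\rho_y^j=\|E\,\theta_x^{\otimes i}\otimes\theta_y^{\otimes j}\|^2=E\rho_x^i\,E\rho_y^j+o(\sigma^2).\tag{S.18}$$
The case $i=j=2$ has two more consequences. The kernel $\rho_x\rho_y$ has operator norm at most $\lambda_x\lambda_y+o(\sigma)=o(\sigma)$. Also, $[t_x\theta_y]^2\le\lambda_xs_y+o(\sigma)$ uniformly in the anchor. Together with (S.5), we obtain, uniformly in $w$,
$$[\eta_xU_y]^2+[\eta_x\bar\psi_{\tilde z}]^2+[\eta_x\eta_y]^2=o(\sigma),\tag{S.19}$$
and the same with the sides exchanged.

*Step 2: approximation of the kernel.* Fix $\varepsilon\le\varepsilon_0$, and let $\mathcal B$ be the event that $\|v_x\|,\|v_y\|\le\varepsilon$. The indicator of its complement is at most $(\eta_x+\eta_y)/\varepsilon$. By (S.19) and (N2), both $A_zB_{\tilde z}$ and $\rho_x\rho_y$ have $L^2$ norm $o(\sigma)$ outside $\mathcal B\times\mathcal B$. On $\mathcal B\times\mathcal B$, (S.4) and (S.19) show that $A_zB_{\tilde z}$ is within $C\sqrt\varepsilon\,\sigma+o(\sigma)$ of $\kappa_r(\rho_x)\kappa_{\tilde r}(\rho_y)$ in $L^2$. Letting $\varepsilon\to0$ gives
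$$\sup_w\|A_zB_{\tilde z}-\kappa_r(\rho_x)\kappa_{\tilde r}(\rho_y)\|_2=o(\sigma).\tag{S.20}$$
The same argument on one side gives $\sup_z\|A_z-\kappa_r(\rho_x)\|_2=o(s_x)$.

By equicontinuity, every $\kappa_r(\rho)/\rho$ is uniformly within $\varepsilon$ of a polynomial whose degree and coefficients are bounded in terms of $\varepsilon$ alone. Multiplying a positive semidefinite kernel by another one with diagonal at most $C$ increases its operator norm by a factor of at most $C$. So $\|\rho_x^i\rho_y^j\|_{\rm op}=o(\sigma)$ for fixed $i,j\ge1$, and (S.20) gives
$$\sup_w\|A_zB_{\tilde z}\|_{\rm op}=o(\sigma).\tag{S.21}$$

Since $Ee^2\le\lambda\to0$, the radii $r$ and $\tilde r$ tend to one in probability. Thus $K=E_w(A_zB_{\tilde z})$ is within $o(\sigma)$ of $\kappa_1(\rho_x)\kappa_1(\rho_y)$ in $L^2$. Likewise $M(x,x)=E\kappa_1(\rho_x)^2+o(s_x^2)$. Polynomial approximation and (S.18) now yield
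$$\|K\|_2^2=\{1+o(1)\}M(x,x)M(y,y),\qquad\|K\|_{\rm op}=o(\sigma).\tag{S.22}$$

*Step 3: the limit law.* Consider the Hoeffding decomposition of (S.2), and note that $E\{\Xi_w(1,2)\mid x_1,y_1,w\}=(\xi_w+\Delta_w)/2$.

* By (S.21), the first-order terms have variance $o(\sigma)M/n$.
* By (S.12), the second-order terms that omit the pair $(1,2)$ or the pair $(3,4)$ have variance $O(\sigma M/n^2)$.
* The terms of order at least three have variance $O(\sigma^2/n^3)$.

All of these are $o(\sigma^2/n^2)$. Each of the four remaining second-order terms has kernel $\tilde K/4$, where $\tilde K$ is the doubly centered version of $K$. Hence
$$\widehat M-M=\frac1{n(n-1)}\sum_{i\ne j}\tilde K_{ij}+o_p(\sigma/n).$$

We have $\|K-\tilde K\|_2\le2\|K\|_{\rm op}$, so (S.22) also holds for $\tilde K$. This kernel is bounded and positive semidefinite. Therefore $E(\tilde K_{12}^2\mid x_1,y_1)\le C\sigma$. The standardized fourth moment of the sum differs from 3 by at most
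$$C\Big\{\frac{\mathrm{tr}\,\tilde K^4}{\sigma^4}+\frac{E\tilde K_{12}^2\tilde K_{13}^2}{n\sigma^4}+\frac{E\tilde K_{12}^4}{n^2\sigma^4}+\frac1n\Big\}=o(1)+O\Big(\frac1{n\sigma}\Big),$$
where $\mathrm{tr}\,\tilde K^4$ is the trace of the fourth power of the integral operator. A degenerate U-statistic of order two whose standardized fourth moment tends to 3 is asymptotically normal (de Jong, 1987, Theorem 2.1). Thus $n(\widehat R-R)/\sqrt2$ converges to $N(0,1)$.

**Assertion 2.** Fix $c'>c$. Use the prior of Section S4 with $\gamma^2=c'/(n\bar\sigma)\to0$ and $L=\gamma^{-1/2}$. By (S.22) under $P_0$, we have $\bar\sigma^2\sim M(x,x)M(y,y)$, and the eigenvalues $\nu_j$ of $K$ satisfy $\max_j\nu_j=o(\bar\sigma)$.

Put $d=g_L-g$. The Hermite expansion and the Gaussian Poincaré inequality give $|E(d_1d_2)|\le CL^{-4}|K_{12}|$. Hence $E\|E_0(d\xi)\|^2=o(\bar\sigma^2)$. Viewing $d$ as a random element of $L^2(P_0)$, we also have $[d]^2=o(\bar\sigma)$. So, with independent standard normal $Z_j,Z_j'$,
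$$Y=\sum_j\nu_j^2Z_j^2+o_p(\bar\sigma^2)=\{1+o_p(1)\}\bar\sigma^2,\qquad nO=\frac{c'}{\bar\sigma}\sum_j\nu_jZ_jZ_j'+o_p(1).$$
By (S.14), $nR(P_\Theta)\to c'$ in prior probability. Moreover, $nO$ converges to $N(0,c'^2)$, and (S.15) with $u=2n$ makes $e^{nO}$ uniformly integrable. With $\mu=c'/\sqrt2$, the likelihood ratio $\Lambda$ of the mixture satisfies
$$\limsup E_0\Lambda^2\le\lim Ee^{nO}=e^{\mu^2}.$$

By the proof of the first assertion, $T=n\widehat R/\sqrt2$ converges to $N(0,1)$ under $P_0$ and to $N(\mu,1)$ under the mixture. For bounded continuous $\varphi$ and standard normal $Z$, expanding the square gives
$$\limsup E_0\{\Lambda-\varphi(T)\}^2\le e^{\mu^2}-2E\varphi(Z+\mu)+E\varphi(Z)^2=E\{e^{\mu Z-\mu^2/2}-\varphi(Z)\}^2 .$$
The right side can be made arbitrarily small, so $\Lambda$ converges in law, with uniform integrability, to $e^{\mu Z-\mu^2/2}$. By the Neyman-Pearson lemma, the average power of any test of asymptotic level $\alpha$ is at most $\Phi(\mu-z_\alpha)+o(1)$. The prior concentrates on $\{R\ge c/n\}$. Let $c'\downarrow c$. ∎

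### S6. Proof of Theorem 5

The marginals of $Q$ have no atom heavier than $2/3$, so Theorem 1 applies to $Q$. The features are bounded, so $\|\Delta_w(Q)-\Delta_w(P)\|\le C\epsilon$ for every $w$. The anchor law under $Q$ dominates $(1-\epsilon)^2$ times that under $P$. Hence
$$M(Q)\le C\epsilon^2\ \text{ under }H_0,\qquad\sqrt{M(Q)}\ge\tfrac23\sqrt{M(P)}-C\epsilon\ \text{ in general}.$$
Apply the same perturbation bound to $(x,x)$ and use (S.6). This gives $s_x(Q)\le C\{s_x(P)+\epsilon\}$. Since $\epsilon\le p^{-1/2}$, (2.1) shows that $s_x(Q)\le Cs_x(P)$. The same holds for $y$, so $\sigma(Q)\le C\sigma(P)$.

Put $T=\sigma(Q)/n+\bar\epsilon^2$. We claim that $\widehat\sigma/n+\bar\epsilon^2$ lies between two constant multiples of $T$ with probability at least $1-\min(\alpha,\beta)/2$, with constants depending on $\alpha$ and $\beta$.

* The upper bound follows from (S.13), because $ns_x(Q)$ and $ns_y(Q)$ are at least $1/\sqrt2$.
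* The lower bound follows from (S.13) if $n\sigma(Q)$ exceeds a large constant. Otherwise $\sigma(Q)/n$ is at most a constant times $\bar\epsilon^2$, and the bound is immediate.

Under $Q$ we have $\tau/n\le T+\sqrt{M(Q)T}$. Under $H_0$, Theorem 1 then gives $E\widehat M^2\le CT^2$, so a large $K$ controls the type-I error. Under (4.2) with a large constant, $M(Q)\ge K'T$ with $K'$ as large as we wish, and
$$\mathrm{var}(\widehat M)\le CM(Q)^2/\sqrt{K'}.$$
Chebyshev's inequality controls the type-II error. The statement about $\Psi_\alpha$ follows from the proof of Theorem 3, since $T\ge\sigma(Q)/n+n^{-2}$.

For the lower bound, uncontaminated samples are allowed by taking $H=P$. As $p,q\le n^2$, Theorem 2 gives the terms $1/n$ and $\sqrt{pq}/n^2$. The law (S.16) is both a contaminated null and an uncontaminated alternative. By (S.17), it has $R\ge c\sqrt{pq}\,\epsilon^2$. No test can keep both errors within $\alpha$ and $\beta$ at this law, because $\alpha+\beta<1$. ∎
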